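# The Number of Simulator Calls Needed for Likelihood-Free Inference with Smooth Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of likelihood-free inference is usually analysed through the accuracy with which a distance, such as the maximum mean discrepancy (MMD), can be estimated by simulation. We determine the cost of the inference itself. Consider $n$ observations from a regular model whose generator is a $\beta$-smooth function of $s\ge2$ uniform inputs. We prove that uniformly asymptotically efficient estimation is possible if and only if the total number $m$ of simulator calls grows faster than $n^{(s-1)/(2\beta+s-1)}$. This is polynomially fewer calls than optimal quadrature needs to compute one model expectation to accuracy $n^{-1/2}$. Below the threshold, we find the minimax error up to a factor $(mn)^{o(1)}$. For sufficiently smooth generators with multivariate output, this error is not the sum of a statistical term and a simulation term: observations can substitute for simulations. The lower bounds hold for all adaptive randomised procedures.

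## 1 Introduction

Scientific models are often specified by a program that turns parameters and random numbers into synthetic data. Their likelihood is unavailable, so parameters are inferred by comparing simulations with observations. When each run takes hours, the number of runs decides whether inference is feasible.

Bharti et al. (2023) showed that this number can be reduced when the output depends smoothly on the random inputs. They weight the simulations by a quadrature rule on the input space, which gives a more accurate estimate of the MMD. Their analysis concerns one distance at one parameter value, and treats observation error and simulation error separately. It leaves open how accurately the *parameter* can be estimated, by any method, from $n$ observations and $m$ calls in total.

We answer this question under their two main conditions on the model, a smooth generator and a bounded output density, together with regularity in the parameter. There are two findings.

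First, inference is cheaper than integration by one input dimension. Optimal quadrature needs $n^{s/(2\beta+s)}$ calls to reach accuracy $n^{-1/2}$. The threshold for matching the accuracy of maximum likelihood is $n^{(s-1)/(2\beta+s-1)}$, with no logarithmic factor. Above it, the exact Bayesian posterior can also be recovered in total variation.

Second, the two sources of error interact. For $d$-dimensional data with $\beta(d-1)>s-1$, additional observations allow the simulations to be concentrated on a smaller part of the input space. This creates a regime in which the minimax error is a product of powers of $n$ and $m$.

Section 2 reviews existing rates. Section 3 describes the estimators, Section 4 states the guarantees, and Section 5 illustrates them. Section 6 discusses limitations. All proofs are in the supplementary materials.

## 2 Background

**Likelihood-free inference.** Let $\Theta=[-1,1]^{d_\theta}$ and $\mathcal X=[0,1]^d$, and let $\mathbb U$ be uniform on $\mathcal U=[0,1]^s$, where $s\ge\max(d,2)$. A generator $G_\theta:\mathcal U\to\mathcal X$ defines $\mathbb P_\theta$, the law of $G_\theta(u)$ for $u\sim\mathbb U$. We observe independent $x_1,\dots,x_n\sim\mathbb P_\theta$, with empirical measure $\mathbb Q^n$.

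A *call* returns $G_{\theta'}(u)$ at a chosen pair $(\theta',u)$. An estimator may choose each call using the data, earlier answers and its own randomness. It knows the class to which $G$ belongs, but has no other access to $G$.

For $\beta>1$, the $C^\beta$ norm bounds all derivatives up to order $\lceil\beta\rceil-1$, and the Hölder constants of exponent $\beta+1-\lceil\beta\rceil$ of the highest ones. Throughout,
$$
\gamma=\frac{\beta}{s-1},\qquad \kappa=(d-1)\gamma-1,\qquad m_*=n^{1/(2\gamma+1)}=n^{\frac{s-1}{2\beta+s-1}} .
$$

**Sample complexity of MMD estimators.** Minimum MMD estimation (Briol et al., 2019) requires integrals against $\mathbb P_\theta$. Independent simulations give error $m^{-1/2}$, and randomised quasi-Monte Carlo gives $m^{-1+\epsilon}$ under further smoothness conditions (Niu et al., 2023). The optimally-weighted estimator of Bharti et al. (2023) gives $m^{-\nu_c/s-1/2}$, where $\nu_c$ is the order of a Matérn kernel on $\mathcal U$. Its proof uses $\nu_c+s/2\le\beta$, so this rate is at best $m^{-\beta/s}$. See Mahsereci and Karvonen (2026) and Bandoni et al. (2026) for recent work on such weights.

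For integration over a $C^\beta$ ball, the optimal randomised rate is $m^{-\beta/s-1/2}$, even with adaptive nodes (Bakhvalov, 1959; Novak, 1988).

**Efficient simulation-based estimation.** Simulated moments based on independent draws inflate the variance by a factor $1+n/m$ (McFadden, 1989), which scrambling can reduce (Forneron, 2019). The efficient estimators of Nickl and Pötscher (2010) and Kaji et al. (2023) use $m/n\to\infty$. Gerber and Polyanskiy (2024) found a trade-off between real and simulated samples in nonparametric testing, where the simulator's inputs cannot be chosen.

## 3 Boundary-Sampling Estimators

Our estimators match the probabilities of cubes $B\subseteq\mathcal X$. The point of this choice is that $\mathbb P_\theta(B)$ depends on fine details of the generator only near $G_\theta^{-1}(\partial B)$.

**Probabilities of cubes.** Fix $\theta$ and a dyadic resolution $h$.

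1. Starting from $\mathcal U$, call the simulator at the centre of a dyadic cube. If the Lipschitz bound shows that its image avoids $\partial B$, mark it as inside or outside. Otherwise subdivide it, stopping at side $h$.
2. On each unmarked cube of side $h$, compute a polynomial interpolant $\hat G$ with $|\hat G-G_\theta|\le C_0h^\beta$.
3. Let $Z$ be the set of points in these cubes with $\operatorname{dist}(\hat G(u),\partial B)\le C_0h^\beta$. Outside $Z$ the function $\mathbb 1_B\circ G_\theta$ is known, and we integrate it exactly. On $Z$ we integrate it by Monte Carlo with $\lfloor m/2\rfloor$ uniform points.

Denote the result by $\hat{\mathbb P}_\theta(B)$.

**Theorem 1.** *Suppose $\|G_\theta\|_{C^\beta}\le L$ and $\mathbb P_\theta$ has a density bounded by $L$. There is a constant $C_1$ with the following property. If $B$ has side $b\le1$ and $m\ge C_1(b^{d-s}+\log(1/b))$, then for a suitable $h$ the procedure makes at most $m$ calls, and for every $q\ge1$,*
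$$
b^{-d}\,\big(\mathbb E|\hat{\mathbb P}_\theta(B)-\mathbb P_\theta(B)|^q\big)^{1/q}\le C_q\,b^{\kappa}m^{-\gamma-1/2}.
$$

The data estimate $b^{-d}\mathbb P_\theta(B)$ with error $(nb^d)^{-1/2}$. When $\kappa>0$, shrinking $B$ therefore exchanges simulation error for statistical error.

**Parameter search.** Place one cube $B_j$ of side $b$ in each cell of a fixed grid on $\mathcal X$. Our first estimator, $\tilde\theta$, minimises $\max_j|\hat{\mathbb P}_{\theta'}(B_j)-\mathbb Q^n(B_j)|$ over successively finer local grids of $\theta'$. Appendix A.2 gives the schedule.

**Efficient correction.** Partition $\mathcal X$ into $K$ equal cubes. Let $F(\theta)\in\mathbb R^K$ list their probabilities, let $D(\theta)$ be its Jacobian, and let $F_n$ list the observed frequencies. Put
$$
M=\operatorname{diag}(F_j+K^{-2})^{-1},\qquad A(F,D)=(D^\top MD)^{-1}D^\top M .
$$
Use Theorem 1 and finite differences to obtain estimates $\hat F,\hat D$ at $\tilde\theta$, and set
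$$
\hat\theta=\tilde\theta+A(\hat F,\hat D)(F_n-\hat F),\qquad \hat I=\hat D^\top\hat M\hat D. \tag{1}
$$
The map $A$ is regularised near singular matrices, and $K$ grows slowly with $n$; see Appendix A.3.

**Related methods.** The ingredients of Theorem 1 come from reliability analysis. Bernard et al. (2022) use recursive subdivision around a level set of a Lipschitz function, and obtain the dimension $s-1$. Li and Xiu (2010) call the true model only where a surrogate is inconclusive. Equation (1) is a one-step version of classical minimum chi-square estimation. Our contribution is to show that these ideas, with the right cube size, attain the limits of simulation-based estimation, and to prove those limits.

## 4 Theoretical Guarantees

Fix $\beta>1$, $0<\alpha\le\min(1,\beta-1)$ and a sufficiently large $L$.

**Assumption 1.** For every $\theta$, we have $\|G_\theta\|_{C^\beta}\le L$, and $\mathbb P_\theta$ has a density $p_\theta\le L$.

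These are the smoothness and density conditions of Bharti et al. (2023). We impose no rank condition on the Jacobian of $G_\theta$, and no smoothness of $G$ in $\theta$ beyond measurability.

**Assumption 2.** The gradient $\dot p_\theta=\nabla_\theta p_\theta$ exists, is $\alpha$-Hölder on $\Theta\times\mathcal X$ with constant $L$, and satisfies $|\dot p_\theta|\le Lp_\theta$. With $p_\theta$ extended by zero,
$$
\|p_\theta(\cdot+y)-p_\theta\|_1\le L|y|^\alpha,\qquad \|p_\theta-p_{\theta'}\|_1\ge|\theta-\theta'|/L .
$$

This makes the model regular and identifiable. The score $\ell_\theta=\dot p_\theta/p_\theta$ is bounded. By the last inequality and Cauchy–Schwarz, the eigenvalues of the Fisher information $I_\theta$ are at least $L^{-2}$.

Let $\mathcal G$ be the class of simulators satisfying both assumptions, and define
$$
R(n,m)=\inf_{\hat\theta}\ \sup_{G\in\mathcal G,\ \theta\in\Theta}\big(\mathbb E|\hat\theta-\theta|^2\big)^{1/2},
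$$
where the infimum is over estimators making at most $m$ calls.

**Minimax error.** Set
$$
r(n,m)=
\begin{cases}
n^{-\frac12}+m^{-\frac{\beta}{s-1}-\frac12}, & \kappa\le0,\\[4pt]
n^{-\frac12}+\big(n^{\kappa}m^{d(\gamma+1/2)}\big)^{-\frac1{2\kappa+d}}+m^{-\frac{\beta-1}{s-d}-\frac12}, & \kappa>0,
\end{cases}
$$
where the last term of the second line is omitted when $s=d$.

**Theorem 2.** *For every $\eta>0$ there are constants $c_\eta,C>0$ such that, whenever $m\ge\max(1,\log^4n)$,*
$$
c_\eta\,(mn)^{-\eta}\,r(n,m)\le R(n,m)\le C\,r(n,m).
$$
*The estimator $\tilde\theta$ attains the upper bound. If $d=1$, the factor $(mn)^{-\eta}$ can be omitted.*

**Efficiency.** Call a sequence of estimators *efficient* if
$$
\sup_{G\in\mathcal G,\ \theta\in\Theta}\ n\,\mathbb E\Big|\hat\theta-\theta-\frac1n\sum_{i=1}^nI_\theta^{-1}\ell_\theta(x_i)\Big|^2\longrightarrow0 .
$$
This is the first-order expansion of the maximum likelihood estimator.

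**Theorem 3.** *Let $m=m_n$.*

1. *$R(n,m)=O(n^{-1/2})$ if and only if $\liminf m/m_*>0$.*
2. *Efficient estimators exist if and only if $m/m_*\to\infty$. In that case (1) is efficient.*
3. *Suppose $m/m_*\to\infty$. Fix $G\in\mathcal G$, an interior true parameter, and a continuous positive prior density. The total variation distance between the exact posterior and $\mathcal N(\hat\theta,(n\hat I)^{-1})$ tends to zero in probability.*

The lower bounds in both theorems remain valid if each call also returns derivatives of the generator.

The main difficulty in the lower bounds is that the data carry information about the unknown simulator, and the calls can exploit it. We show that, wherever the calls are made, a change of parameter can be hidden by moving probability mass along thin tubes that avoid them. Theorem 3 needs tubes of one size. Theorem 2 needs tubes of all lengths and widths.

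**Computational cost.** The budget $m$ includes the search over $\Theta$, and $d_\theta$ affects only the constants. We do not count arithmetic on the polynomial surrogates, so the results are most relevant when simulation dominates the cost.

## 5 Illustrations

The table lists the calls needed for error of order $n^{-1/2}$.

| Method | Quantity estimated | Calls | $s=\beta=2$ |
|---|---|---|---|
| V-statistic | MMD at one $\theta$ | $n$ | $n$ |
| Optimal weights | MMD at one $\theta$ | $n^{s/(2\beta)}$ | $n^{1/2}$ |
| Optimal randomised quadrature | one expectation | $n^{s/(2\beta+s)}$ | $n^{1/3}$ |
| Theorem 3 | the parameter | $n^{(s-1)/(2\beta+s-1)}$ | $n^{1/5}$ |

The last row does not contradict Bakhvalov's bound, because inference is free to choose its integrands. Replacing the score by a step function on both the model side and the data side causes no bias, and loses arbitrarily little information.

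For the trade-off, take $s=3$, $d=2$ and $\beta=4$. Then
$$
r(n,m)=n^{-1/2}+n^{-1/4}m^{-5/4}+m^{-7/2}.
$$
The middle term dominates for $n^{1/9}\ll m\ll n^{1/5}$. In that range the error is far above $n^{-1/2}$, yet collecting more observations still reduces it.

## 6 Conclusion

We found the simulation budget at which likelihood-free estimation becomes as accurate as estimation with a known likelihood, and the optimal error exponents below that budget.

Several questions remain. For $d\ge2$, Theorem 2 leaves a subpolynomial gap. The estimators use $\beta$ and $L$, their constants can grow exponentially with the dimensions, and we have not tested them numerically. Finally, we assume a well-specified model. Under misspecification the chosen distance defines the target, and the freedom to choose integrands may be lost.

# Supplementary Materials

## A Proof of Theoretical Results

Appendices A.1–A.3 prove the upper bounds and A.4–A.6 the lower bounds. Constants $c,C$ may depend on $s,d,d_\theta,\beta,\alpha,L$.

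### A.1 Proof of Theorem 1

The density bound gives
$$
\mathbb U\{u:\operatorname{dist}(G_\theta(u),\partial B)\le t\}\le Ct(b+t)^{d-1}. \tag{2}
$$
An unmarked cube of side $t$ is mapped to within $Ct$ of $\partial B$. Hence there are at most $Ct^{1-s}(b+t)^{d-1}$ such cubes. Tensor-product interpolation of degree $\lceil\beta\rceil-1$ uses a bounded number of calls per cube and has error at most $C_0h^\beta$.

Summing over dyadic $t\in[h,1]$ and using $s\ge\max(d,2)$, we see that for $h\le b$ the first two steps cost at most
$$
C'\big(b^{d-1}h^{1-s}+\log(1/b)\big).
$$
Take the smallest dyadic $h$ with $C'b^{d-1}h^{1-s}\le m/4$. If $C_1$ is large, then $h\le b$ and the total cost is at most $m$.

By (2), $\mathbb U(Z)\le Cb^{d-1}h^\beta$. By Hoeffding's inequality, the Monte Carlo error has $L^q$ norm at most $C_q\mathbb U(Z)m^{-1/2}$. Since $h^\beta\le C(b^{d-1}/m)^\gamma$, the claim follows. ∎

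### A.2 Upper bound in Theorem 2

We prove, uniformly over the class, that
$$
\mathbb E|\tilde\theta-\theta|^q\le C_q\,r(n,m)^q\quad\text{for every }q\ge1. \tag{3}
$$
We may assume that $n$, and hence $m$, is large.

*Identification.* By Assumption 2, the function $(p_\theta-p_{\theta'})/|\theta-\theta'|$ is $\alpha$-Hölder with constant $L$, and its supremum norm lies in $[1/L,L^2]$. Fix a grid of mesh $b_0$ with $L(\sqrt d\,b_0)^\alpha\le1/(2L)$. On some cell this function has constant sign and modulus at least $1/(2L)$. Thus, for every $b\le b_0$, the vector $F^b(\theta)=(b^{-d}\mathbb P_\theta(B_j))_j$ satisfies
$$
\frac{|\theta-\theta'|}{2L}\le|F^b(\theta)-F^b(\theta')|_\infty\le L^2|\theta-\theta'|. \tag{4}
$$

*Choice of side length.* Consider a budget $m'\ge c\log^2n$ per cube. If $\kappa\le0$, take $b=b_0$. If $\kappa>0$, let $b_*$ solve $(nb_*^d)^{-1/2}=b_*^\kappa(m')^{-\gamma-1/2}$, and take
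$$
b=\min\Big\{b_0,\ \max\big(b_*,(2C_1/m')^{1/(s-d)}\big)\Big\},
$$
omitting the last entry when $s=d$. Since $b_*\ge n^{-1/(2\kappa+d)}$, we have $nb^d\ge1$ and $\log(1/b)\le C\log n$. Hence Theorem 1 applies.

By that theorem and binomial moment bounds, the simulated and empirical versions of $F^b$ have $L^q$ errors at most
$$
C_q\big[(nb^d)^{-1/2}+b^\kappa(m')^{-\gamma-1/2}\big]\le C_q'\,r(n,m'). \tag{5}
$$

*Search.* Put $\epsilon_k=\operatorname{diam}(\Theta)2^{-k}$ and $\theta^0=0$. Choose $S\le C\log n$ with $\epsilon_S\asymp r(n,m)$.

At stage $k=1,\dots,S$, take a net of mesh $\epsilon_k/(8L^3)$, and of bounded size, in $\{\theta'\in\Theta:|\theta'-\theta^{k-1}|\le\epsilon_{k-1}\}$. Estimate $F^b$ at each net point, with $m'=\lfloor cm/(S-k+1)^2\rfloor$ and the corresponding $b$. Let $\theta^k$ be the point whose estimate is closest in maximum norm to the empirical vector. Set $\tilde\theta=\theta^S$. For small $c$, the total cost is at most $m$.

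Let $E_k$ be the empirical error plus the largest simulation error at stage $k$. If $|\theta^{k-1}-\theta|\le\epsilon_{k-1}$, then (4) gives
$$
|\theta^k-\theta|\le\epsilon_k/4+4LE_k .
$$
This is at most $\epsilon_k$ unless $E_k>\epsilon_k/(8L)$. If $k$ is the first stage at which that happens, then $|\tilde\theta-\theta|\le6\epsilon_k$. By Markov's inequality and (5),
$$
\mathbb E|\tilde\theta-\theta|^q\le\epsilon_S^q+C_q\sum_{k\le S}\epsilon_k^{-q}\,\mathbb EE_k^{2q}
\le C_q'\,r(n,m)^q\sum_{j\ge0}2^{-qj}(j+1)^{Cq}.
$$
This proves (3). ∎

### A.3 Sufficiency in Theorem 3

If $m\ge cm_*$, then $r(n,m)=O(n^{-1/2})$, which gives sufficiency in part 1. Now let $m/m_*\to\infty$. Until the last paragraph, all limits are uniform in $G$ and $\theta$.

*Approximation of the score.* Let $\Pi$ denote averaging over the $K$ cells, and put $\ell_K=\Pi\dot p_\theta/(\Pi p_\theta+K^{-1})$. Then $|\ell_K|\le L$, and as $K\to\infty$,
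$$
\int|\ell_K-\ell_\theta|\,p_\theta\le L\big(\|p_\theta-\Pi p_\theta\|_1+K^{-1}\big)+\|\dot p_\theta-\Pi\dot p_\theta\|_1\longrightarrow0 .
$$
Hence $\ell_K\to\ell_\theta$ in $L^2(\mathbb P_\theta)$. With $F,D,M,A$ evaluated at the true parameter,
$$
I_K:=D^\top MD=\int\ell_K\ell_\theta^\top\,d\mathbb P_\theta\to I_\theta,
\qquad
A(F_n-F)=I_K^{-1}\int\ell_K\,d(\mathbb Q^n-\mathbb P_\theta). \tag{6}
$$

*The correction.* Fix $K$ so large that $I_K\succeq(2L^2)^{-1}\mathrm{Id}$. The possible pairs $(F,D)$ lie in a compact set on which $A$ is Lipschitz. In (1), use a bounded Lipschitz extension of $A$ from that set.

Spend half the budget on $\tilde\theta$. Spend the rest on $F$ at $\tilde\theta$ and at the $d_\theta$ points $\tilde\theta\pm n^{-1/4}e_l$, with signs chosen to stay in $\Theta$. By Theorem 1, the errors are $o(n^{-1/2})$ in every $L^q$. Together with (3) and the Hölder continuity of $D$, this gives $\hat A:=A(\hat F,\hat D)\to A$ in every $L^q$, and $\hat I\to I_K$ in probability.

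Write $\Delta=\tilde\theta-\theta$. Since $AD=\mathrm{Id}$,
$$
\hat\theta-\theta-A(F_n-F)=(\hat A-A)(F_n-F-D\Delta)+\hat A\big(F(\tilde\theta)-\hat F\big)+O(|\Delta|^{1+\alpha}).
$$
By (3) and Cauchy–Schwarz, the right side is $o(n^{-1/2})$ in $L^2$. Letting $K\to\infty$ slowly enough and using (6) proves efficiency and the consistency of $\hat I$.

*The posterior.* Since $|\dot p_\theta|\le Lp_\theta$, the set $\{p_\theta>0\}$ does not depend on $\theta$. Thus $\sqrt{p_\theta(x)}$ is continuously differentiable in $\theta$, and $I_\theta$ is continuous. The model is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). Its information is nonsingular, and (3) provides uniformly consistent tests.

Under these conditions, the Bernstein–von Mises theorem (ibid., Theorem 10.1) states that the posterior is asymptotically $\mathcal N(\theta+n^{-1}\sum_iI_\theta^{-1}\ell_\theta(x_i),(nI_\theta)^{-1})$ in total variation. Part 3 follows. ∎

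### A.4 An information inequality for adaptive calls

We adapt the van Trees inequality (Gill and Levit, 1995) so that its direction can be chosen after the calls have been made. The use of perturbations vanishing at the nodes is standard in quadrature lower bounds (Novak, 1988).

Consider simulators $G^\xi\in\mathcal G$ indexed by $\xi\in[-1,1]^{\mathcal T}$, with $\mathcal T$ finite. Suppose each call *touches* a subset of $\mathcal T$, which may depend on $\xi$. We require that changing the untouched coordinates changes neither the answer nor the touched set. The *record* of a run is its sequence of touched sets.

Fix $0<\omega\le1$. Let $z=(z_0,\xi)$ have independent coordinates with density $\pi(t)\propto\exp(-1/(1-t^2))$ on $(-1,1)$, and let the true parameter be $\theta=\omega z_0e_1$. The function $H=-(\log\pi)''$ is positive and has all moments under $\pi$. Suppose the data density $p_z$, with respect to a fixed probability measure, is affine in $z$ and takes values in $[1/2,3/2]$.

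**Lemma 1.** *Assign to each record a vector $\zeta$ that has $\zeta_0=1/\omega$ and vanishes on all touched coordinates. Every estimator satisfies $\mathbb E(\hat\theta_1-\theta_1)^2\ge1/\mathcal I$, where expectations include the prior and*
$$
\mathcal I=\mathbb E\Big[\sum_{T\in\{0\}\cup\mathcal T}\zeta_T^2H(z_T)+\sum_{i=1}^n\frac{(\partial_\zeta p_z(x_i))^2}{p_z(x_i)^2}\Big].
$$

*Proof.* Fix the data and the estimator's randomness. The joint density $w(z)=\prod_T\pi(z_T)\prod_ip_z(x_i)$ is smooth in $z$, and vanishes with all its derivatives on the boundary of the cube.

Fix one of the finitely many records, with direction $\zeta$. By induction over the calls, the set of $z$ producing that record is a union of full chords of the cube parallel to $\zeta$, and $\hat\theta$ is constant on each chord. On each chord, integration by parts gives
$$
\int(\hat\theta_1-\theta_1)\,\partial_\zeta w=\int w,\qquad
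\int(\partial_\zeta\log w)^2\,w=-\int(\partial_\zeta^2\log w)\,w .
$$
Integrate over the chords, sum over records, and integrate over the data and the randomness. This yields
$$
\mathbb E[(\hat\theta_1-\theta_1)\partial_\zeta\log w]=1,\qquad \mathbb E(\partial_\zeta\log w)^2=\mathcal I .
$$
Apply Cauchy–Schwarz. ∎

Because records depend on the data, we also need a maximal inequality. For $[0,1]$-valued functions $\varphi_1,\dots,\varphi_N$,
$$
\mathbb E\max_j\Big(\sum_i\varphi_j(x_i)-3n\!\int\!\varphi_j\Big)_+\le\log(1+N). \tag{7}
$$
Indeed, $e^t\le1+2t$ on $[0,1]$, so each expression in parentheses has exponential moment at most one. Jensen's inequality then gives (7).

Below, a *partition at scale $h$* is a tensor-product partition of unity, formed from the $h$-dilates and grid translates of a fixed smooth, nonnegative, compactly supported function. A bar denotes integration over the coordinates $y_{d+1},\dots,y_s$.

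### A.5 Necessity in Theorem 3, and Theorem 2 for $d=1$

Let $a_l(t)=c_0l^{-1}\sin(\pi lt)$ for $l\le d_\theta$. The derivatives $a_l'$ are orthogonal on $[0,1]$, with a common squared norm $I_0$. Let $(\rho_T)$ be a partition at scale $h$ in $(y_2,\dots,y_s)$, and put $N=h^{1-s}$. Define
$$
\Phi(y)=y+\Big[\sum_l\theta_la_l(y_1)+h^\beta a_1(y_1)\sum_T\xi_T\rho_T(y)\Big]e_1 .
$$
For small $c_0$, this is a diffeomorphism of $\mathcal U$ whose inverse has bounded $C^\beta$ norm. Let $G^\xi_\theta(u)$ consist of the first $d$ coordinates of $y=\Phi^{-1}(u)$. Since $y$ has density $\det D\Phi$, the output density is
$$
1+\sum_l\theta_la_l'(x_1)+h^\beta a_1'(x_1)\sum_T\xi_T\bar\rho_T(x).
$$
It lies in $[1/2,3/2]$, and both assumptions hold for large $L$.

A call touches $T$ if $y\in\operatorname{supp}\rho_T$. Changing untouched coefficients leaves $\Phi$ unchanged near $y$. It therefore leaves $y$, and all derivatives of the generator at the call, unchanged. Each call touches a bounded number of indices.

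Apply Lemma 1 with $\zeta_T=-th^{-\beta}$ on the untouched indices. Then
$$
\partial_\zeta p_z=a_1'\cdot(1-t+tg),\qquad g=\sum_{T\text{ touched}}\bar\rho_T\in[0,1],
$$
and the prior contributes at most $C\omega^{-2}+Ct^2N^{2\gamma+1}$ to $\mathcal I$.

Taking $t=0$ and $\omega=1$ gives $R(n,m)\ge cn^{-1/2}$ in every dimension.

If $d=1$, then $g$ is a constant, at most $Cm/N$. Choose $N\asymp m$ so that $g\le1/2$, and take $t=1/(1-g)$ and $\omega=1$. The data term vanishes, so $R(n,m)\ge cm^{-\gamma-1/2}$. This proves Theorem 2 for $d=1$.

For Theorem 3, pass to a subsequence on which $m=O(m_*)$. Fix $\nu>0$ and $t\in(0,1]$, and take $\omega=n^{-1/4}$ and $N\asymp\nu m_*$. Then $p_z\to1$ and $I_\theta\to I_0\,\mathrm{Id}$, uniformly over the prior. By (7),
$$
\mathbb E\sum_ig(x_i)\le Cm(n/N+\log N).
$$
Since $(1-t+tg)^2\le1-t+tg$ and $m\log N=o(n)$, we obtain
$$
\frac{\mathcal I}{n}\le(1-t)I_0+Ct^2\nu^{2\gamma+1}+\frac{Ctm}{\nu m_*}+o(1). \tag{8}
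$$

If $m/m_*\to0$, take $t=1$ and $\nu$ arbitrarily small. Then $nR(n,m)^2\to\infty$, which proves necessity in part 1.

If $m/m_*$ is merely bounded, choose $\nu$ large and then $t$ small, so that the second and third terms in (8) are each at most $tI_0/3$. Then
$$
\liminf n\,\mathbb E(\hat\theta_1-\theta_1)^2\ge\frac1{(1-t/3)I_0}>\frac1{I_0}.
$$
An efficient estimator would have limit $1/I_0$. This proves necessity in part 2. ∎

### A.6 Lower bound in Theorem 2 for $d\ge2$

Fix a large $q$, and put
$$
\Lambda=mn,\qquad\delta=\Lambda^{-1/q},\qquad\sigma=\beta-1+\tfrac s2>\tfrac d2,\qquad b_{\min}=\Lambda^{-1/(2\sigma-d)}.
$$
Write $X\lessapprox Y$ for $X\le C_q\Lambda^{C/q}Y$, with $C$ independent of $q$. Since $R\ge cn^{-1/2}$, we may assume that $\Lambda$ is large.

**Step 1: simulators with an affine density.** We construct outputs in the cylinder $\mathcal C=(\mathbb R/\mathbb Z)\times[0,1]^{d-1}$. We identify it with a subset of $\mathcal X$ through the smooth embedding
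$$
x\mapsto\Big(\tfrac12+\tfrac14\sqrt{1+x_2}\cos2\pi x_1,\ \tfrac12+\tfrac14\sqrt{1+x_2}\sin2\pi x_1,\ x_3,\dots,x_d\Big),
$$
which has constant Jacobian. Rescale the first input, so that inputs are uniform on $\Omega=[0,2d+2]\times[0,1]^{s-1}$. Functions on $\mathcal C$ are regarded as functions on $\Omega$ that are periodic in $y_1$.

Choose $\chi\in C_c^\infty(0,2)$ with $\sum_{j\in\mathbb Z}\chi(\cdot+j)=1$. Choose small functions $a_l\in C_c^\infty((0,1)^d)$, $l\le d_\theta$, with linearly independent derivatives $\partial_1a_l$. Let $V_1,\dots,V_d$ be functions on $\Omega$ that are $1$-periodic in $y_1$ and have small $C^\beta$ norm. For $i\ge2$, assume $V_i=0$ when $y_i\in\{0,1\}$. Put
$$
W=\chi(y_1)\sum_l\theta_la_l\,e_1+\sum_{i=1}^d\chi(y_1-2i)\,V_i\,e_i .
$$
On each slab $2i\le y_1\le2i+2$, the map $\Phi=\mathrm{id}+W$ changes only one coordinate. It does so increasingly, with fixed endpoints. Hence $\Phi$ is a diffeomorphism of $\Omega$, and its Jacobian is exactly $1+\operatorname{div}W$.

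Let the generator return $(y_1\bmod1,y_2,\dots,y_d)$, where $y=\Phi^{-1}(u)$. Summing over the integer translates of $y_1$ gives the output density on $\mathcal C$:
$$
1+\frac1{2d+2}\Big(\sum_l\theta_l\,\partial_1a_l+\sum_{i=1}^d\partial_i\bar V_i\Big). \tag{9}
$$
It lies in $[1/2,3/2]$ and has bounded $C^{\beta-1}$ norm. Its $\theta$-derivatives are fixed, smooth, linearly independent and supported away from $\partial\mathcal C$. The simulator therefore belongs to $\mathcal G$ for large $L$. We call $\sum_i\partial_i\bar V_i$ the *divergence* of $V$.

**Step 2: tubes.** Take sufficiently smooth tensor-product orthogonal wavelets, periodic in $x_1$ and boundary-adapted in the other coordinates (Cohen et al., 1993). In each one-dimensional coarse space, choose a basis containing the constant function. Every nonconstant tensor product then has a factor of mean zero, which we can integrate.

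This gives an orthogonal basis $(\psi_\lambda)$ of the mean-zero functions in $L^2(\mathcal C)$ with the following standard properties.

- Each $\lambda$ has a dyadic scale $b=b_\lambda$ and a box $B_\lambda$ of side at most $Cb$. Boxes of one scale have bounded overlap. We normalise by $\|\psi_\lambda\|_2^2=b^d$.
- For some $i=i(\lambda)$, we have $\psi_\lambda=\partial_i\Psi_\lambda$. The function $\Psi_\lambda$ is supported in $B_\lambda$, and vanishes at $x_i\in\{0,1\}$ if $i\ge2$. Its derivatives of order $j\le\lceil\sigma\rceil+1$ are bounded by $Cb^{1-j}$.
- If $f=\sum_\lambda f_\lambda\psi_\lambda$, and $\|\cdot\|_{(\sigma)}$ is the norm of the Sobolev space $W^{\sigma,2}(\mathcal C)$, then

$$
\sum_{b_\lambda=b}b^d|f_\lambda|^q\le C^q\|f\|_q^q,\qquad
\sum_\lambda b_\lambda^{d-2\sigma}f_\lambda^2\le C\|f\|_{(\sigma)}^2. \tag{10}
$$

For each $\lambda$ with $b\ge b_{\min}$ and each dyadic $h\in[b_{\min}\Lambda^{-3},b]$, take a partition at scale $h$ in the $s-1$ coordinates other than $y_{i(\lambda)}$, periodic in $y_1$. A *tube* of $\lambda$ of width $h$ is a nonzero product $v_T=\Psi_\lambda\rho$, with $\rho$ in this partition. There are at most $Cb^{d-1}h^{1-s}$ such tubes, and they sum to $\Psi_\lambda$. Set
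$$
V_i=\frac{c}{\log^2\Lambda}\sum_{T:\ i(\lambda_T)=i}\xi_T\,\frac{h_T^\beta}{b_T}\,v_T .
$$
There are $O(\log^2\Lambda)$ pairs $(b,h)$. By bounded overlap, each contributes a bounded $C^\beta$ norm to the sum. Thus Step 1 applies to every $\xi\in[-1,1]^{\mathcal T}$ if $c$ is small.

A call touches $T$ if $y\in\operatorname{supp}v_T$. As in A.5, the hypothesis of Lemma 1 holds. We take $\omega=1$.

Fix a record. Let $m_\lambda$ be the number of calls touching some tube of $\lambda$. Then
$$
\sum_{b_\lambda=b}m_\lambda\le Cm\quad\text{for each }b. \tag{11}
$$

**Step 3: producing one wavelet with untouched tubes.** Call $\lambda$ *fine* if $b<b_{\min}$. Otherwise call it *light* if $m_\lambda\le\delta b^{d-s}$, and *heavy* if not. For each light or heavy $\lambda$, we construct a coefficient vector $\zeta^\lambda$ supported on its untouched tubes.

Suppose $\lambda$ is light, and use width $h=b$. If $s=d$, then $m_\lambda=0$ and we use all these tubes. If $s>d$, each $\rho$ has a factor in $(y_{d+1},\dots,y_s)$. Discard every tube that shares this factor with a touched tube of the same $\lambda$ and width. The discarded factors have total integral at most $Cm_\lambda b^{s-d}\le1/2$, so the remaining tubes can be rescaled by a factor at most two to compensate. In both cases,
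$$
\zeta^\lambda\text{ has divergence }\psi_\lambda,\qquad|\zeta^\lambda|^2\lessapprox b^{d-s}\,b^{2-2\beta}=b^{d-2\sigma}. \tag{12}
$$

Suppose $\lambda$ is heavy. Choose a dyadic $h\le b$ with
$$
m_\lambda/\delta\le b^{d-1}h^{1-s}\le2^{s-1}m_\lambda/\delta .
$$
This width is available, because $h\ge b\delta/(2m)$. Take the coefficients that produce the sum of all untouched tubes of this width. Let $g_\lambda$ be the sum of $\bar\rho$ over the touched ones, and put $c_\lambda=b^{-2\kappa}m_\lambda^{2\gamma+1}$. Then
$$
\zeta^\lambda\text{ has divergence }\psi_\lambda(1-g_\lambda),\qquad
|\zeta^\lambda|^2\lessapprox b^{d+1}h^{1-s-2\beta}\lessapprox c_\lambda. \tag{13}
$$

The defect $\psi_\lambda g_\lambda$ has mean zero, since $g_\lambda$ does not depend on $x_{i(\lambda)}$. Also $0\le g_\lambda\le1$, and
$$
\int_{B_\lambda}g_\lambda\le Cb\,m_\lambda h^{s-1}\le C\delta b^d. \tag{14}
$$
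The derivatives of the defect of order $j\le\lceil\sigma\rceil$ are bounded by $Ch^{-j}$. Interpolation between integer Sobolev norms and $h\le b$ give
$$
\|\psi_\lambda g_\lambda\|_{(\sigma)}^2\le Cb^dh^{-2\sigma}\le Cb^{d+1}h^{1-s-2\beta}\lessapprox c_\lambda. \tag{15}
$$

**Step 4: cancelling the change of parameter.** Split the heavy indices into two sets $\mathcal A$ and $\mathcal B$, to be chosen in Step 5. Components in $\mathcal A$ will be cancelled, and those in $\mathcal B$ will be left visible to the data. On mean-zero functions, define
$$
\mathcal Df=\sum_{\lambda\in\mathcal A}f_\lambda\psi_\lambda g_\lambda .
$$
Apply bounded overlap, (10) and (14) at each of the $O(\log\Lambda)$ scales. For large $\Lambda$,
$$
\|\mathcal Df\|_q\le C\delta^{1/q}\log\Lambda\,\|f\|_q\le\tfrac12\|f\|_q .
$$
Hence the equation
$$
f=\partial_1a_1+\mathcal Df \tag{16}
$$
has a mean-zero solution with $\|f\|_q\le C$. By (10), $|f_\lambda|\lessapprox1$ whenever $\lambda$ is not fine.

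For functions whose supports have bounded overlap, the squared Sobolev norm of the sum is at most a constant times the sum of the squared norms. For fractional order this follows from the double-integral formula for the norm, since only boundedly many summands contribute at each pair of points. Applying this at each scale in (16), and using (15), we get
$$
\|f\|_{(\sigma)}^2\lessapprox\Sigma,\qquad\Sigma:=1+\sum_{\lambda\in\mathcal A}c_\lambda. \tag{17}
$$

Define the direction $\zeta$ by $\zeta_0=1$, with tube coordinates $-\sum f_\lambda\zeta^\lambda$, summed over the light indices and $\mathcal A$. It depends only on the record and vanishes on all touched tubes. The vectors $\zeta^\lambda$ have disjoint supports, so (10), (12), (13) and (17) give
$$
|\zeta|^2\lessapprox\Sigma .
$$
By (9) and (16),
$$
(2d+2)\,\partial_\zeta p_z
=\partial_1a_1+\mathcal Df-\sum_{\lambda\text{ light or in }\mathcal A}f_\lambda\psi_\lambda
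=\sum_{\lambda\in\mathcal B}f_\lambda\psi_\lambda+\sum_{\lambda\text{ fine}}f_\lambda\psi_\lambda .
$$
By (10), the last sum converges uniformly and is bounded by
$$
Cb_{\min}^{\sigma-d/2}\|f\|_{(\sigma)}\le Cn^{-1/2}\|f\|_{(\sigma)} .
$$
If $n_\lambda$ counts the observations in $B_\lambda$, it follows that
$$
\sum_i(\partial_\zeta p_z(x_i))^2\lessapprox\Sigma+\sum_{\lambda\in\mathcal B}n_\lambda .
$$

The number of tubes is at most $\Lambda^C$. Since $H$ has a finite $q$th moment, $\mathbb E\max_TH(z_T)\lessapprox1$. By (7), there is a random variable $Y\ge0$ with $\mathbb EY\le C\log\Lambda$ such that $n_\lambda\le Cnb_\lambda^d+Y$ for every $\lambda$ that is not fine. Lemma 1 now yields
$$
R(n,m)^{-2}\lessapprox\max_{\text{records}}\Big[1+\sum_{\lambda\in\mathcal A}c_\lambda+\sum_{\lambda\in\mathcal B}(nb_\lambda^d+1)\Big]. \tag{18}
$$

**Step 5: choosing the split.** By (11), $\sum_\lambda m_\lambda^v\lessapprox m^v$ for each fixed $v\ge1$. We use this in three ways.

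*(i) $\kappa\le0$.* Take $\mathcal B=\emptyset$. Since $c_\lambda\le m_\lambda^{2\gamma+1}$, (18) gives
$$
R^{-2}\lessapprox m^{2\gamma+1}.
$$

*(ii) $\kappa>0$ and $s>d$.* Again take $\mathcal B=\emptyset$. A heavy index has $b^{d-s}<m/\delta$, so
$$
R^{-2}\lessapprox m^{\frac{2\kappa}{s-d}+2\gamma+1}=m^{\frac{2(\beta-1)}{s-d}+1}.
$$

*(iii) $\kappa>0$ and $s\ge d$.* Put a heavy index in $\mathcal B$ exactly when $nb^d<c_\lambda$. With $t=d/(2\kappa+d)$,
$$
\min(nb^d,c_\lambda)\le(nb^d)^{1-t}c_\lambda^t=n^{1-t}m_\lambda^{(2\gamma+1)t}.
$$
The right side is at least one. Moreover $(2\gamma+1)t\ge1$, because $\gamma d\ge\kappa$. Hence
$$
R^{-2}\lessapprox n^{1-t}m^{(2\gamma+1)t}=\big(n^\kappa m^{d(\gamma+1/2)}\big)^{\frac2{2\kappa+d}} .
$$

Together with $R\ge cn^{-1/2}$, these bounds cover every term of $r(n,m)$. Taking $q$ large enough that $C/q\le\eta$ completes the proof. ∎
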